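# The price in risk of an accurate bootstrap under model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chatterjee and Mukhopadhyay constructed a model-averaged estimator that improves on unrestricted least squares when a submodel is true and can be consistently bootstrapped. We determine how small the maximal risk of such an estimator can be. In normal linear regression, let $\Delta$ be the asymptotic variance saved by knowing that the smallest model is true. An estimator with the oracle property, whose paired bootstrap has expected error $O(n^{-1/2})$, has normalized maximal risk at least $(2+o(1))\Delta\log n$. If the error need only be $O_p(n^{-1/2})$, the bound is asymptotically $\Delta\log n$ for convex model weights, and $2\Delta\log n/\log\log n$ without convexity. All three bounds are attained. We obtain the exact constants for every slower rate as well, and, for the expected error, for every partial gain in efficiency. The weights are not assumed to be smooth.

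## Contents

1. Introduction
2. Model averaging and the paired bootstrap
3. Risk profile of estimators that can be bootstrapped
4. Adaptive estimators of least risk
5. An example
6. Discussion and conclusions

## 1. Introduction

A statistician with several candidate models may ask three things of an estimator. It should be efficient when a small model is true, its risk should be moderate when that model is false, and its distribution should be recoverable by resampling. This paper studies how far these demands can be met together.

Some conflicts among them are well known. Yang [17] and Leeb and Pötscher [14] showed that consistent selection makes the normalized maximal risk diverge; see also [16]. The exchange between risk at a submodel and maximal risk is studied by Bickel [3] and by Armstrong, Kline and Sun [1], without reference to resampling. Pötscher [15] showed, for a standard model-averaged estimator, that its distribution cannot be estimated uniformly in the parameters.

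There are positive results when the parameters are fixed. Chatterjee and Mukhopadhyay [10, Theorem 4.1] gave smooth weights for two nested regressions under which the averaged estimator is asymptotically normal and the paired bootstrap is consistent. Their weight on the small model tends to $1/2$ when that model is true, so part of the available efficiency is lost. They give no rate and no bound on the maximal risk. For the adaptive lasso, which has the oracle property, Chatterjee and Lahiri [9] obtained the rate $O_p(n^{-1/2})$ for the residual bootstrap, with refinements after studentizing. Their conditions put the selection threshold a power of $n$ above the standard error. Camponovo [8] proved consistency of a modified paired bootstrap. To our knowledge, the risk that a given bootstrap accuracy requires has not been determined.

In the first part of the paper we bound this risk from below. Suppose that the bootstrap error is of order $\varepsilon_n$, and put $L=\log(1/\varepsilon_n)$. We show that the estimator must keep shrinking towards the small model far beyond the range where the data fall under that model. This produces a large bias.

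In the second part we construct estimators that meet the bounds. Our main result, Theorem 4.1, identifies the least maximal risk in three cases.

- It is $4w^2\Delta L$ if the error is measured in the mean and the estimator does as well under the small model as a fixed weight $w$ on that model.
- It is $2\Delta L$ if the error is measured in probability and the estimator is a convex model average with the oracle property.
- It falls to $4\Delta L/\log L$ in the second case if convexity is dropped.

In particular, the conclusions of [10] can be had with full efficiency, with any finite number of models, with a rate, and at the smallest maximal risk compatible with that rate.

Section 2 describes the framework and compares the paired bootstrap with a Gaussian one. Section 3 contains the lower bounds. Section 4 contains the constructions and the main theorem. Section 5 returns to the example of [10], and Section 6 discusses the scope of the results.

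## 2. Model averaging and the paired bootstrap

We observe
$$Y=X\theta+e,\qquad e\sim N(0,I_n),\qquad \theta\in\mathbb R^d,$$
where the known error variance has been scaled to one. The rows $x_1',x_2',\dots$ of $X$ are non-random, $d$ is fixed, and $Q_n=n^{-1}X'X$ has a positive definite limit. The parameter of interest is $\alpha=c'\theta$.

The candidate models are finitely many linear subspaces $M$. The family is closed under intersection, with largest member $U=\mathbb R^d$ and smallest member $R$. The true model $M_0$ is the smallest candidate containing $\theta$. In [10], $\theta=(\alpha,\beta)$ and the candidates are $U$ and $R=\{\beta=0\}$.

Put
$$\tilde X=X(X'X)^{-1/2},\qquad h=(X'X)^{1/2}\theta,\qquad T=\tilde X'Y\sim N(h,I_d),\qquad \omega=Q_n^{-1/2}c.$$
Let $\Pi_M$ be the orthogonal projection on $(X'X)^{1/2}M$, and write $x_\perp=(I-\Pi_R)x$. Then $\sqrt n\,\alpha=\omega'h$, and the least squares estimator under $M$ satisfies $\sqrt n\,\hat\alpha(M)=\omega'\Pi_MT$.

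Let $v_M=\lim|\Pi_M\omega|^2$. We assume $v_R>0$ and $\Delta=v_U-v_R>0$, as is the case in [10]. Write $s=|\Pi_R\omega|$ and $\omega_\perp=au$, with $a>0$ and $|u|=1$. Thus $s^2\to v_R$ and $a^2\to\Delta$.

By an *estimator* we mean a statistic
$$\check\alpha=\sum_Mp_M(T_\perp)\,\hat\alpha(M)+n^{-1/2}b(T_\perp),\qquad p_M\ge0,\quad\sum_Mp_M=1, \tag{2.1}$$
where $p_M$ and $b$ are arbitrary Borel functions that may depend on $n$. It is a *model average* if $b\equiv0$. The class (2.1) contains every function of the unrestricted least squares estimator that is equivariant under translations in $R$. In the setting of [10], functions of $T_\perp$ are functions of $\hat\beta(U)$.

The normalized risk is $r_n(\theta)=nE_\theta(\check\alpha-\alpha)^2$, and $\bar r_n=\sup_\theta r_n(\theta)$. An estimator has *gain* $w\in(0,1]$ if
$$\limsup_n r_n(\theta)\le v_R+(1-w)^2\Delta\qquad\text{for }\theta\in R.$$
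The right side is the limiting risk of $w\hat\alpha(R)+(1-w)\hat\alpha(U)$. An estimator has the *oracle property* if $P_\theta\{\check\alpha=\hat\alpha(M_0)\}\to1$ for every $\theta$.

We resample as in [10]. We draw $n$ pairs $(Y_t,x_t)$ with replacement, refit every model, and evaluate the same functions $p_M$ and $b$ at $T^*_\perp$, where $T^*=(X'X)^{1/2}\hat\theta^*(U)$. The bootstrap error is
$$K_n=\sup_t\big|P^*\{\sqrt n(\check\alpha^*-\check\alpha)\le t\}-P_\theta\{\sqrt n(\check\alpha-\alpha)\le t\}\big|.$$

Let $W_t$ count the draws of the $t$th pair, and put $N=\mathrm{diag}(W_t-1)$ and $G=I+\tilde X'N\tilde X$. When $G$ is invertible,
$$T^*=T+G^{-1}\tilde X'N(I-\tilde X\tilde X')e,\qquad\sqrt n\,\hat\alpha^*(M)=\omega'\Pi^G_MT^*. \tag{2.2}$$
Here $\Pi_M^G$ is the projection on the range of $\Pi_M$ for the inner product defined by $G$. It satisfies $\|\Pi_M^G-\Pi_M\|\le C\|G-I\|$ when $\|G-I\|\le1/2$. Any convention may be used when $G$ is singular.

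Let $l_t=x_t'(X'X)^{-1}x_t$ be the leverages, and put $\tau_n^2=\sum_tl_t^2$. Convergence of $Q_n$ gives $\max_tl_t\to0$. Since $\sum_t l_t=d$, we have
$$dn^{-1/2}\le\tau_n\to0.$$
If $n^{-1}\sum|x_t|^4$ is bounded, then $\tau_n=O(n^{-1/2})$.

Throughout, $Z$ and $Z^\circ$ are independent standard normal vectors in $\mathbb R^d$, with law $\gamma$, and $V$ is a standard normal variable. Standard normal densities are denoted by $\phi$, and $C$ is a generic constant.

Our first proposition replaces $T^*$ by $T+Z$ in an arbitrary statistic. Its proof compares two independent resamples, a device that goes back to Hoeffding [13]; see also [11].

**Proposition 2.1.** *Let $J_G$ be a $d\times d$ matrix function of $G$ with $\|J_G-I\|\le C_0\|G-I\|$ when $\|G-I\|\le1/2$. For every Borel function $g:\mathbb R^d\to\mathbb R$ and every $x$,*
$$E\Big[\sup_t\big|P^*\{g(J_G(T^*-h))\le t\}-P\{g(x+Z)\le t\}\big|\ \Big|\ T-h=x\Big]\le C(1+|x|)\tau_n,$$
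*where $C$ depends only on $d$ and $C_0$.*

*Proof.* Put $\tau=(1+|x|)\tau_n$, which we may assume small. By (2.2), $J_G(T^*-h)=x+\mu+\Gamma e$, where
$$\mu=(J_G-I)x,\qquad\Gamma=J_GG^{-1}\tilde X'N(I-\tilde X\tilde X').$$
The vector $\Gamma e$ depends on $e$ only through the residuals, which are independent of $T$. We may therefore drop the conditioning.

Mark a second, independent resample by $^\circ$. Then
$$E\|G-I\|^4+E\|\tilde X'NN^\circ\tilde X\|^4\le C\tau_n^4,\qquad E\|\tilde X'N^2\tilde X-I\|^2\le C\tau_n^2. \tag{2.3}$$
Indeed, given $N^\circ$, the matrix $\tilde X'NN^\circ\tilde X$ is a sum of $n$ independent centered terms. Its fourth moment is at most $C\{\sum(W^\circ_t-1)^2l_t^2\}^2$, which has mean at most $C\tau_n^4$. The same argument applies to $G-I$. The last bound holds because the variables $(W_t-1)^2$ have mean $1-1/n$, bounded variances, and covariances $O(1/n)$.

Let
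$$\mathcal G=\{\|G-I\|\le1/2,\ \|\Gamma\Gamma'-I\|\le1/20,\ |\mu|\le1\}.$$
We have $\tilde X'N(I-\tilde X\tilde X')N^\circ\tilde X=\tilde X'NN^\circ\tilde X-(G-I)(G^\circ-I)$, and likewise with $N$ in place of $N^\circ$. Hence (2.3) gives
$$P(\mathcal G^c)+E1_{\mathcal G}(\|\Gamma\Gamma'-I\|^2+|\mu|^2)\le C\tau^2,\qquad E1_{\mathcal G\cap\mathcal G^\circ}\|\Gamma\Gamma^{\circ\prime}\|^4\le C\tau^4. \tag{2.4}$$
Since $EN=0$ and $E\|\tilde X'N\|^2\le d$, the Cauchy–Schwarz inequality also gives
$$\|E1_{\mathcal G}\Gamma\|\le E\big[\|1_{\mathcal G}J_GG^{-1}-I\|\,\|\tilde X'N\|\big]\le C\tau. \tag{2.5}$$

For a Borel set $A$, put $f=1_A-\gamma(A)$ and $\zeta(A)=E^*[1_{\mathcal G}f(\mu+\Gamma e)]$. Then
$$E\zeta(A)^2=E\big[1_{\mathcal G\cap\mathcal G^\circ}f(\mu+\Gamma e)f(\mu^\circ+\Gamma^\circ e)\big].$$
Given $N$ and $N^\circ$, the two arguments are jointly normal, with mean $\nu=(\mu,\mu^\circ)$ and covariance $I+\Sigma$, say. On $\mathcal G\cap\mathcal G^\circ\cap\{\|\Gamma\Gamma^{\circ\prime}\|\le1/20\}$ we have $\|\Sigma\|\le1/10$. There, by Taylor's formula in $(\nu,\Sigma)$, their density is
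$$\phi(y)\{1+\nu'y+\tfrac12(y'\Sigma y-\mathrm{tr}\,\Sigma)\}+O\big((|\nu|^2+\|\Sigma\|^2)e^{-2|y|^2/5}\big).$$

Integrate this against $f(y_1)f(y_2)$. As $Ef(Z)=0$, the main term leaves only $q'\Gamma\Gamma^{\circ\prime}q$, where $q=EZf(Z)$. By Hölder's inequality, $|q|$ and $\int|f|e^{-2|y|^2/5}dy$ are at most $C\gamma(A)^{3/4}$. When $\|\Gamma\Gamma^{\circ\prime}\|>1/20$, both the conditional expectation and $q'\Gamma\Gamma^{\circ\prime}q$ are bounded by $C\|\Gamma\Gamma^{\circ\prime}\|^4$. Finally,
$$E1_{\mathcal G\cap\mathcal G^\circ}\,q'\Gamma\Gamma^{\circ\prime}q=|(E1_{\mathcal G}\Gamma)'q|^2.$$
So (2.4) and (2.5) yield
$$E\zeta(A)^2\le C\{\tau^2\gamma(A)^{3/2}+\tau^4\}. \tag{2.6}$$

The sets $\{z:g(x+z)\le t\}$ form a chain. Because $\gamma$ has no atoms, we can enlarge the chain so that it contains a set $A_r$ of measure $r$ for each dyadic $r\in[0,1]$. Apply (2.6) to the $2^j$ successive differences at level $j$. The largest value of $|\zeta|$ among them has mean at most $C(2^{-j/4}\tau+2^{j/2}\tau^2)$.

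Sum over $j\le j_0$, where $2^{-j_0}\asymp\tau$. Since $\zeta$ is additive, $E\max_i|\zeta(A_{i2^{-j_0}})|\le C\tau$. By monotonicity, passing to the whole chain adds at most $2^{-j_0}$. Removing $1_{\mathcal G}$ adds at most $P(\mathcal G^c)$. $\square$

The lower bounds use the bootstrap only at $\theta=0$. For an estimator (2.1), write $\sqrt n\,\check\alpha=g(T)$. Then
$$g(x)=\omega'\Pi_Rx+\delta(x),\qquad \bar r_n=\sup_hE\{g(h+Z)-\omega'h\}^2, \tag{2.7}$$
where $\delta(x)$ depends only on $x_\perp$. For a model average, $|\delta(x)|\le a|x|$.

Let $\mathcal F$ be the class of functions on $\mathbb R$ whose Lipschitz constant and total variation are at most one. Define
$$D(x)=\sup_{f\in\mathcal F}\big|Ef(g(x+Z)-g(x))-Ef(g(Z))\big|.$$

**Corollary 2.1.** *At $\theta=0$ we have $E(D(T)-K_n)_+\le C\tau_n$.*

*Proof.* When $\|G-I\|\le1/2$, (2.2) gives $|\sqrt n\,\check\alpha^*-g(T^*)|\le C\|G-I\||T^*|$. The second moment of $T^*$ on this event is bounded, so
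$$E\min\{1,|\sqrt n\,\check\alpha^*-g(T^*)|\}\le C\tau_n.$$
The distance defined by $\mathcal F$ is at most the Kolmogorov distance. Now apply Proposition 2.1 with $J_G=I$. $\square$

## 3. Risk profile of estimators that can be bootstrapped

From now on,
$$\varepsilon=\varepsilon_n\to0,\qquad\tau_n=O(\varepsilon_n),\qquad L=\log(1/\varepsilon_n).$$

We begin with the expected error. An accurate bootstrap forces the variance of $g$ to double when the variance of its argument doubles, and this makes $g$ nearly affine. The Hermite calculation behind this is of the kind used by Brown [4] for the central limit theorem. The final change of measure is in the spirit of [5].

**Proposition 3.1.** *If an estimator has gain $w$ and $EK_n=O(\varepsilon)$ at $\theta=0$, then $\bar r_n\ge(4-o(1))w^2\Delta L$.*

*Proof.* It suffices to consider subsequences on which $\bar r_n=O(L)$. By Corollary 2.1, $ED(Z)=O(\varepsilon)$. Put $S=Z+Z^\circ$.

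We first truncate $g$. A trapezoidal test function shows that, for all $\rho>0$,
$$P\{|g(x+Z)-g(x)|\le\rho+1\}\ge P\{|g(Z)|\le\rho\}-2D(x). \tag{3.1}$$
Take $\rho=2\bar r_n^{1/2}$. By (2.7), $P\{|g(x+Z)-\omega'x|\le\rho\}\ge3/4$ for every $x$. If $D(x)<1/4$, this event meets the event on the left of (3.1), and so $|g(x)-\omega'x|\le2\rho+1$. It follows that $P\{|g(Z)|>C\sqrt L\}=O(\varepsilon)$ for large $C$.

Apply (3.1) again with $\rho=C\sqrt L$, and integrate over $x\sim\gamma$. For some $B\asymp\sqrt L$ we obtain
$$P\{|g(Z)|>B\}+P\{|g(S)|>B\}=O(\varepsilon).$$
Let $\bar g$ be $g$ clipped at $\pm B$, and define $\bar D$ from $\bar g$ as $D$ was defined from $g$. Then $E\bar D(Z)=O(\varepsilon)$.

Next put $\mu(x)=E\bar g(x+Z)$. Test with $y$ and $y^2$ on $[-2B,2B]$, continued as constants. This gives
$$|\mu(x)-\bar g(x)-\mu(0)|\le CB\bar D(x),\qquad|\mathrm{Var}\,\bar g(x+Z)-\mathrm{Var}\,\bar g(Z)|\le CB^2\bar D(x).$$
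The first inequality implies $\mathrm{Var}\,\bar g(Z)=\mathrm{Var}\,\mu(Z)+O(L\varepsilon)$. Decomposing the variance of $\bar g(S)$ given $Z$ and using the second, we find
$$\mathrm{Var}\,\bar g(S)=2\,\mathrm{Var}\,\mu(Z)+O(L\varepsilon). \tag{3.2}$$

Let $\sigma_j^2$ be the variance of the component of degree $j$ in the Hermite expansion of $\bar g(S)$. The correlation between $S/\sqrt2$ and $Z$ is $2^{-1/2}$, so Mehler's formula gives $\mathrm{Var}\,\mu(Z)=\sum_{j\ge1}2^{-j}\sigma_j^2$. Thus (3.2) reads
$$\sum_{j\ge2}(1-2^{1-j})\sigma_j^2=O(L\varepsilon).$$
Consequently there are $\lambda_0$ and $\lambda$, depending on $n$, with $E\{\bar g(S)-\lambda_0-\lambda'S\}^2=O(L\varepsilon)$. Hence
$$P\{|g(S)-\lambda_0-\lambda'S|>1/L\}=O(L^3\varepsilon).$$

Fix $\kappa\in(0,1)$ and let $|h|\le2\kappa\sqrt L$. On $\{y:|y-h|\le L^{1/4}\}$, the ratio of the density of $h+Z$ to that of $S$ is at most $2^{d/2}e^{|y|^2/4}\le\varepsilon^{-\kappa^2-o(1)}$. Therefore, uniformly in such $h$,
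$$g(h+Z)=\lambda_0+\lambda'(h+Z)+o_p(1). \tag{3.3}$$

At $h=0$, the gain condition shows that $\lambda_0$ and $\lambda$ are bounded, and Fatou's lemma gives $\limsup|\lambda|^2\le v_R+(1-w)^2\Delta$. For $r$ in the range of $\Pi_R$ we have $g(Z+r)-g(Z)=\omega'r$, so (3.3) also gives $\Pi_R(\lambda-\omega)\to0$. Hence $|\lambda_\perp|\le(1-w)\sqrt\Delta+o(1)$.

Finally take $h=2\kappa\sqrt L\,u$. By (3.3),
$$\omega'h-g(h+Z)\ge(w\sqrt\Delta-o(1))|h|+O_p(1).$$
Thus $\bar r_n\ge(4\kappa^2-o(1))w^2\Delta L$. Let $\kappa\uparrow1$. $\square$

A bound in probability controls $D$ only on part of a fixed ball. The next lemma carries such information outwards. It applies to $F(x)=Ef(x+Z)$ whenever $|f|\le1$, since $|\phi(z-x-iy)|=\phi(z-x)e^{|y|^2/2}$.

**Lemma 3.1.** *Let $F=F_n$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with $|F(x+iy)|\le e^{|y|^2/2}$. Suppose $|F|\le\varepsilon^{1-o(1)}$ on a subset $E_n$ of a fixed real ball, and that the Lebesgue measure of $E_n$ is bounded away from zero. Then:*

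1. *The derivatives of $F$ of order two at the origin are at most $\varepsilon^{1-o(1)}$ in absolute value.*
2. *For each $\kappa\in(0,1)$, $F(h)\to0$ uniformly over real $h$ with $|h|\le2\kappa(L/\log L)^{1/2}$.*

*Proof.* Take the ball $\mathcal B$ to be centered at zero, with radius $C_1\ge1$. For a real unit vector $v$, Cauchy's estimate at radius $\sqrt j$ bounds the $j$th Taylor coefficient of $z\mapsto F(zv)$ by $(e/j)^{j/2}$. Let $P$ be the Taylor polynomial of $F$ of degree $m=\lceil3L/\log L\rceil$. For large $n$ we then have $|F(zv)-P(zv)|\le\varepsilon$ whenever $|z|\le C_1$.

We use two classical inequalities for real polynomials of degree at most $m$. The first, from [6], states that
$$\sup_{\mathcal B}|P|\le(4d|\mathcal B|/|E_n|)^m\sup_{E_n}|P|$$
for any convex body $\mathcal B\subset\mathbb R^d$ and measurable $E_n\subset\mathcal B$. The second, due to Bernstein, states that in one variable the maximum modulus on the unit disc is at most $(1+\sqrt2)^m$ times that on $[-1,1]$. Since $C^m=\varepsilon^{-o(1)}$, they give
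$$|F(zv)|\le\varepsilon^{1-o(1)}\qquad(|z|\le1),$$
uniformly in $v$. The first assertion follows from Cauchy's estimate.

For the second, note that $|F(zv)e^{z^2/4}|\le e^{|z|^2/4}$. Put $H=2(L/\log L)^{1/2}$, so that $L/\log H\sim H^2/2$. Apply the three circles theorem with radii $1\le r\le H$. With $y=r^2/H^2$, it gives
$$\log|F(rv)|\le\frac{H^2-r^2}4-(1-o(1))L\,\frac{\log(H/r)}{\log H}=\frac{H^2}4\{1-y+(1+o(1))\log y\}.$$
This tends to $-\infty$ uniformly over $y\le\kappa^2$. $\square$

**Proposition 3.2.** *Suppose that $K_n=O_p(\varepsilon)$ at $\theta=0$.*

(i) *If the estimator has the oracle property, then $\bar r_n\ge(4-o(1))\Delta L/\log L$.*

(ii) *If it is a model average with the oracle property, then $\bar r_n\ge(2-o(1))\Delta L$.*

(iii) *If it has gain $w$, then $\bar r_n\ge(2-o(1))w^2\Delta L/\log L$.*

*Proof.* By Corollary 2.1, $D\le C\varepsilon$ on a subset $E_n$ of a fixed ball, with $\gamma(E_n)\ge1/2$. Under the oracle property, $P\{\delta(Z)=0\}\to1$, and we may also require $\delta=0$ on $E_n$. In that case, with $V$ independent of $Z$,
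$$|Ef(sV+\delta(x+Z))-Ef(sV+\delta(Z))|\le C\varepsilon\qquad(x\in E_n,\ f\in\mathcal F). \tag{3.4}$$
In each part below we fix $\kappa\in(0,1)$, and let $\kappa\uparrow1$ at the end.

(i) Take $f(y)=(1-|y|)_+/2$ and $\chi(y)=Ef(sV+y)$. By (3.4), Lemma 3.1 applies to
$$F(x)=E\chi(\delta(x+Z))-E\chi(\delta(Z)). \tag{3.5}$$
At $h=2\kappa(L/\log L)^{1/2}u$ it gives $E\chi(\delta(h+Z))=\chi(0)+o(1)$. The function $\chi$ is largest at zero, $\chi(0)$ is bounded away from zero, and $\chi(y)\le\chi(0)/2$ for $|y|\ge C$. Hence $\delta(h+Z)=O_p(1)$, and $\bar r_n\ge(1-o(1))\Delta|h|^2$.

(ii) As $|\delta(x)|\le a|x|$, we can choose $B=C\sqrt L$ so that $P\{|sV|+|\delta(x+Z)|>B\}\le\varepsilon$ for $x\in E_n\cup\{0\}$. Put $m=\lceil2L/\log L\rceil$ and
$$\chi(y)=\sin^{2m}(y/B)=\sum_{j=0}^mc_j\cos(2jy/B),\qquad\sum|c_j|=1.$$
Then $\chi(y)=Ef(sV+y)$ for
$$f(y)=\sum_{j=0}^mc_je^{2s^2j^2/B^2}\cos(2jy/B).$$
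Since $m^2/B^2=o(L)$, both $f$ and $f'$ are bounded by $\varepsilon^{-o(1)}$. If we continue $f$ as a constant outside $[-B,B]$, it becomes $\varepsilon^{-o(1)}$ times a member of $\mathcal F$. The expectations in (3.4) change by at most $\varepsilon^{1-o(1)}$.

So Lemma 3.1 applies to (3.5) with this $\chi$. Its bound on the Laplacian of $F$ at zero is
$$E(|Z|^2-d)\chi(\delta(Z))\le\varepsilon^{1-o(1)}.$$
On $\{|Z|^2\le d+1\}$, the bound on $\delta$ gives $\chi(\delta(Z))\le(C/B)^{2m}\le\varepsilon$. Since $\chi\ge0$, it follows that $E\chi(\delta(Z))\le\varepsilon^{1-o(1)}$.

For fixed $\eta>0$ we have $\chi(y)\ge\varepsilon^{o(1)}$ on $\eta\sqrt L\le|y|\le B$. Therefore
$$P\{|\delta(Z)|>\eta\sqrt L\}\le\varepsilon^{1-o(1)}.$$
Take $h=\kappa\sqrt{2L}\,u$. On $\{|y-h|\le L^{1/4}\}$ we have $\phi(y-h)/\phi(y)\le\varepsilon^{-\kappa^2-o(1)}$. Hence $\delta(h+Z)=o_p(\sqrt L)$, and $\bar r_n\ge(1-o(1))\Delta|h|^2$.

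(iii) For $f\in\mathcal F$, put $\Psi(x)=Ef(g(x+Z)-g(x+Z^\circ))$. Replacing one term at a time shows that $|\Psi(x)-\Psi(0)|\le2D(x)$. The function $F(x)=\Psi(x/\sqrt2)-\Psi(0)$ satisfies the growth condition of Lemma 3.1. Thus $\Psi(h)-\Psi(0)\to0$ uniformly over $|h|\le H:=\kappa(2L/\log L)^{1/2}$.

Put $\sigma=(1-w)\sqrt\Delta$. Use the gain condition at $h=0$, and remove the independent normal summand in (2.7). We find that $\delta(h_n+Z)-\delta(h_n+Z^\circ)$ is tight whenever $|h_n|\le H$, and that its weak limits have variance at most $2\sigma^2$. In particular, if $\mathrm{med}(h)$ is a median of $\delta(h+Z)$, then $\delta(h_n+Z)-\mathrm{med}(h_n)$ is tight.

Fix $t>0$ and suppose $|h_n|\le H-t$. Along a subsequence,
$$\big(u'Z,\ \delta(h_n+Z)-\mathrm{med}(h_n)\big)\Rightarrow(V,A).$$
By Le Cam's third lemma, for $0\le r\le t$ the variable $\delta(h_n+ru+Z)-\mathrm{med}(h_n)$ converges to the law of $A$ under the tilt $e^{rV-r^2/2}$. Each of these laws has variance at most $\sigma^2$. The derivative of its mean is $\mathrm{Cov}_r(V,A)$, which is at most $\sigma$ in absolute value. A median lies within one standard deviation of the mean. Hence, uniformly over $|h|\le H-t$,
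$$|\mathrm{med}(h+tu)-\mathrm{med}(h)|\le\sigma(t+2)+o(1).$$

Add these increments from $0$ to $h=t\lfloor H/t\rfloor u$. This gives $\delta(h+Z)\le\{\sigma(1+2/t)+o_p(1)\}H$, whereas $\omega'h\sim\sqrt\Delta H$. Letting $t\to\infty$, we obtain $\bar r_n\ge(1-o(1))w^2\Delta H^2$. $\square$

**Remark 3.1.** If the bootstrap is merely consistent, Proposition 3.1 applies with $\varepsilon_n=\max(EK_n,\tau_n)$. So no estimator with a positive gain has both a consistent paired bootstrap and bounded maximal risk. Unlike the results of [14, 17], this does not assume that the weights identify the true model.

## 4. Adaptive estimators of least risk

Our first estimator is of Hodges' type; related versions appear in [16]. Given $H>0$, let $\hat M_H$ be a candidate of least dimension among those with $|T-\Pi_MT|\le H$. Ties are broken in a fixed order. This choice depends only on $T_\perp$. Define the model average
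$$\check\alpha_{w,H}=w\,\hat\alpha(\hat M_H)+(1-w)\,\hat\alpha(U).$$

Suppose that $\theta$ is fixed and $H=o(\sqrt n)$. For a candidate that does not contain $\theta$, the distance $|h-\Pi_Mh|$ is of exact order $\sqrt n$. Every other candidate contains $M_0$. Hence, for large $n$,
$$|T-h|\le H\quad\text{implies}\quad\hat M_H=M_0. \tag{4.1}$$

**Proposition 4.1.** *Let $H\to\infty$ with $H=o(\sqrt n)$. The estimator $\check\alpha_{w,H}$ satisfies $\bar r_n\le(|\omega|+waH)^2$. For every $\theta$, $\sqrt n(\check\alpha_{w,H}-\alpha)$ is asymptotically normal with mean zero and variance*
$$v_{M_0}+(1-w)^2(v_U-v_{M_0})=\lim r_n(\theta).$$
*Moreover, for large $n$ and all $x$,*
$$E[K_n\mid T-h=x]\le C(1+|x|)\tau_n+P\{|x+Z|>H\}+P\{|Z|>H\}+1_{\{|x|>H\}}. \tag{4.2}$$

*Proof.* Since $|(I-\Pi_M)\omega|\le a$ for every candidate,
$$\sqrt n\,|\check\alpha_{w,H}-\hat\alpha(U)|=w|\omega'(I-\Pi_{\hat M_H})T|\le waH.$$
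This proves the bound on $\bar r_n$.

Put $\lambda=w\Pi_{M_0}\omega+(1-w)\omega$. By (4.1), $\sqrt n(\check\alpha_{w,H}-\alpha)$ equals $\lambda'(T-h)$ when $|T-h|\le H$. Otherwise its absolute value is at most $2|\omega||T-h|$. The normal limit and the limit of the risk follow.

Now put $\lambda_G=w(\Pi^G_{M_0})'\omega+(1-w)\omega$ and
$$J_G=I+\lambda(\lambda_G-\lambda)'/|\lambda|^2.$$
As $|\lambda|\ge s$, these matrices satisfy the condition of Proposition 2.1. If $G$ is invertible and $|T^*-h|\le H$, then (4.1) and $\Pi_{M_0}^Gh=h$ give
$$\sqrt n(\check\alpha^*_{w,H}-\alpha)=\lambda_G'(T^*-h)=\lambda'J_G(T^*-h).$$
Apply Proposition 2.1 with $g(y)=\lambda'y$. Apply it again with $g(y)=|y|$ and the identity matrix, to bound $P^*\{|T^*-h|>H\}$. For $|x|\le H$, subtracting $\sqrt n(\check\alpha_{w,H}-\alpha)=\lambda'x$ gives (4.2). For $|x|>H$, (4.2) is trivial. $\square$

To reach the smaller bound in Proposition 3.2(i), an estimator must stop shrinking at a distance of order $(L/\log L)^{1/2}$. Resamples travel that far with probability much larger than $\varepsilon$. We offset their effect by letting the estimator take large values on a very small set closer to the origin. The probability of each large value then becomes almost independent of the point about which we resample.

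This is a form of moment matching, more often used for lower bounds, as in [7]. We avoid randomization by subdividing the sample space, following the idea of [12].

**Lemma 4.1.** *There are functions $\xi=\xi_n:\mathbb R\to\mathbb R$, sets $\mathcal N_n\subset\mathbb R$, and numbers $H\sim2(L/\log L)^{1/2}$ with the following properties.*

1. *We have $|\xi(z)-z|\le4\sqrt L$ for all $z$, and $\sup_xP\{x+V\in\mathcal N_n\}=o(1/L)$.*
2. *If $z\notin\mathcal N_n$, then $|\xi(z)-z|\le H$. If also $|z|\le H$, then $\xi(z)=0$.*
3. *The total variation distance between the laws of $\xi(x+V)$ and $\xi(V)$ is $O(\varepsilon)$, uniformly for $x$ in bounded sets.*

*Proof.* The Hermite functions $\psi_j$ are orthonormal in $L^2(\mathbb R)$, satisfy $|\psi_j|\le1$, and have generating function
$$\sum_{j\ge0}\psi_j(z)\frac{t^j}{\sqrt{j!}}=\pi^{-1/4}\exp(-z^2/2+\sqrt2zt-t^2/2). \tag{4.3}$$
Put
$$m=\Big\lceil\frac{2L}{\log L-\sqrt{\log L}}\Big\rceil,\qquad H=\sqrt{2m}+m^{1/4},\qquad B=2\sqrt L.$$

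We need two consequences of (4.3). First, for $z\ge\sqrt{2j}$, the modulus of its right side on $|t|=\sqrt j$ is largest at $t=\sqrt j$. Cauchy's estimate, symmetry, and $j!\le ej^{j+1/2}e^{-j}$ then give
$$|\psi_j(z)|\le2m^{1/4}e^{-(|z|-\sqrt{2m})^2/2}\qquad(j<m,\ |z|\ge\sqrt{2m}). \tag{4.4}$$
The case $j=0$ is immediate.

Second, taking $t=x/\sqrt2$ in (4.3) gives the Hermite expansion of $\phi(\cdot-x)$. The terms with $j\ge m$ have squared norm at most
$$e^{-x^2/2}\sum_{j\ge m}\frac{(x^2/2)^j}{j!}\le\frac{(x^2/2)^m}{m!}. \tag{4.5}$$
For bounded $x$ and large $n$, this is at most $\exp\{-m(\log L-O(\log\log L))\}\le\varepsilon^2e^{-m}$.

Divide $\{H<|z|\le B\}$ into $k=O(\sqrt L)$ intervals $I_1,\dots,I_k$ of length at most one, and choose $y_i\in I_i$. Put $I_0=[-H,H]$ and $y_0=0$. For $i\ge1$, let $q_i$ be the projection of $1_{I_i}$ on the span of $\psi_0,\dots,\psi_{m-1}$. By (4.4),
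$$\sup|q_i|\le\rho:=2m^{5/4}e^{-\sqrt m/2},$$
and $\rho$ tends to zero faster than every power of $1/L$. Define
$$\pi_i=(1-2k\rho)(1_{I_i}-q_i+\rho)\quad(1\le i\le k),\qquad\pi_0=1-\sum_{i\ge1}\pi_i.$$
These functions are nonnegative and sum to one. Also $\pi_i\ge1-2k\rho$ on $I_i$ for each $i\ge0$.

The function $1_{I_i}-q_i$ has norm at most one and is orthogonal to $\psi_0,\dots,\psi_{m-1}$. So (4.5) shows that, for bounded $x$,
$$E\pi_i(x+V)=(1-2k\rho)\rho+O(\varepsilon/k)\qquad(1\le i\le k). \tag{4.6}$$

Divide each of $I_0,\dots,I_k$ into cells of length at most $\varepsilon/k$. Split each cell $A$ into intervals of lengths $\int_A\pi_i$, for $0\le i\le k$, and let $\xi=y_i$ on the $i$th of these. Put $\xi(z)=z$ for $|z|>B$. Since the total variation of $\phi$ is less than one, for every $x$ and $i$ we have
$$\Big|\int_{-B}^B(1_{\{\xi(z)=y_i\}}-\pi_i(z))\,\phi(z-x)\,dz\Big|\le\varepsilon/k.$$
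For bounded $x$, $P\{|x+V|>B\}=O(\varepsilon/k)$. Together with (4.6), summation over $i$ proves property 3.

Let $\mathcal N_n=\bigcup_{i\ge0}\{z\in I_i:\xi(z)\ne y_i\}$. It occupies a fraction at most $2k\rho$ of each cell. Its probability under any $N(x,1)$ is therefore at most $2k\rho(1+\varepsilon/k)$. Properties 1 and 2 follow. $\square$

For each candidate write $(I-\Pi_M)\omega=a_Mu_M$, with $a_M\ge0$ and $|u_M|=1$. Take $u_M=0$ if $a_M=0$. With $\hat M=\hat M_{2\sqrt L}$, define
$$\check\alpha_\xi=\hat\alpha(U)+n^{-1/2}a_{\hat M}\{\xi(u_{\hat M}'T)-u_{\hat M}'T\}.$$
This has the form (2.1) with $p_U=1$.

**Proposition 4.2.** *The estimator $\check\alpha_\xi$ has the oracle property and satisfies $\bar r_n\le(4+o(1))\Delta L/\log L$. For every $\theta$, we have $r_n(\theta)\to v_{M_0}$ and $K_n=O_p(\varepsilon)$.*

*Proof.* Let $H$ be as in Lemma 4.1. Call the sample exceptional if $u_M'T\in\mathcal N_n$ for some candidate with $a_M>0$. This event has probability $o(1/L)$, uniformly in $\theta$. The quantity $\sqrt n|\check\alpha_\xi-\hat\alpha(U)|$ is at most $4a\sqrt L$ on it, and at most $aH$ off it. Hence $\bar r_n^{1/2}\le|\omega|+aH+o(1)$.

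Fix $\theta$. By (4.1), when $|T-h|\le2\sqrt L$ and $n$ is large,
$$\sqrt n(\check\alpha_\xi-\alpha)=\omega'\Pi_{M_0}(T-h)+a_{M_0}\,\xi(u_{M_0}'(T-h)). \tag{4.7}$$
Thus $\check\alpha_\xi=\hat\alpha(M_0)$ unless the sample is exceptional or $|T-h|>H$. By the preceding bounds, these two events have vanishing probability and contribute $o(1)$ to the risk.

It remains to bound $K_n$. As $p_U=1$, we have $\sqrt n\,\check\alpha^*_\xi=g(T^*)$ for invertible $G$. Proposition 2.1 lets us replace $T^*$ by $T+Z$, at a cost of $O_p(\tau_n)$.

With probability as close to one as we please, $x=T-h$ lies in a fixed ball and the last term of (4.7) vanishes. For such $x$, outside an event of probability $O(\varepsilon)$,
$$g(T+Z)-g(T)=\omega'\Pi_{M_0}Z+a_{M_0}\,\xi(u_{M_0}'x+u_{M_0}'Z).$$
The two summands are independent. By property 3, the law of their sum is within $O(\varepsilon)$ in total variation of the law of the right side of (4.7). Since (4.7) fails with probability $O(\varepsilon)$, the result follows. $\square$

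We can now state the main result. We say that a class of estimator sequences has *least maximal risk* $m_n$ if every member has $\bar r_n\ge(1-o(1))m_n$ and some member has $\bar r_n\le(1+o(1))m_n$.

**Theorem 4.1.** *Let $\varepsilon_n\to0$ with $\tau_n=O(\varepsilon_n)$, and put $L_n=\log(1/\varepsilon_n)$.*

(a) *Let $0<w\le1$. Among estimators with gain $w$ and $EK_n=O(\varepsilon_n)$ at every $\theta$, the least maximal risk is*
$$4w^2\Delta L_n.$$
*It is attained by a model average, which has the oracle property when $w=1$.*

(b) *Among model averages with the oracle property and $K_n=O_p(\varepsilon_n)$ at every $\theta$, the least maximal risk is*
$$2\Delta L_n.$$

(c) *Among all estimators (2.1) with the oracle property and $K_n=O_p(\varepsilon_n)$ at every $\theta$, the least maximal risk is*
$$4\Delta L_n/\log L_n.$$

*In each case the attaining estimator is asymptotically normal at every $\theta$. If $n^{-1}\sum|x_t|^4$ is bounded, one may take $\varepsilon_n=n^{-1/2}$.*

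*Proof.* The lower bounds are Proposition 3.1 and parts (ii) and (i) of Proposition 3.2. For the upper bounds, note that $L=O(\log n)$, and recall that $P\{|Z|>\sqrt d+t\}\le e^{-t^2/2}$.

For (a), use $\check\alpha_{w,H}$ with $H=2\sqrt L+\sqrt{2d}$. Then $P\{|Z+Z^\circ|>H\}\le\varepsilon$. Integrating (4.2) over $x\sim\gamma$ gives $EK_n=O(\varepsilon)$.

For (b), use $\check\alpha_{1,H}$ with $H=\sqrt{2L}+L^{1/4}$. The right side of (4.2) is $O(\varepsilon)$ on every fixed ball, so $K_n=O_p(\varepsilon)$.

In both cases the remaining claims follow from (4.1) and Proposition 4.1. For (c), use Proposition 4.2. $\square$

**Remark 4.1.** If only consistency of the bootstrap is wanted, $H$ may diverge as slowly as we please in Proposition 4.1. This gives the oracle property with arbitrarily slow growth of the maximal risk. It needs neither smooth weights nor the additional condition on the resampled design used in [10]. The centering at $\check\alpha$, taken from [10], matters here. The failure of the bootstrap at points of superefficiency described by Beran [2] concerns centering at the parameter of the resampling distribution.

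**Remark 4.2.** Take two models that differ by one coefficient, and $\varepsilon_n=n^{-1/2}$. The optimal rule in (b) has $H^2\sim\log n$, which is the BIC threshold to first order. Controlling the expected error doubles this penalty.

**Remark 4.3.** The estimator $\check\alpha_\xi$ has gain one, and hence every smaller gain. Proposition 3.2(iii) therefore shows that the order $L_n/\log L_n$ in (c) remains exact if the oracle property is weakened to any fixed positive gain.

## 5. An example

In the two-regressor model, the weight that [10] places on $R$ can be written
$$p_R=\tfrac12\Lambda\big(-A_n\hat\beta(\hat\beta-k_n)\big)+\tfrac12\Lambda\big(-A_n\hat\beta(\hat\beta+k_n)\big).$$
Here $\Lambda$ is the logistic function, $\hat\beta=\hat\beta(U)$, and $A_n$ and $k_n$ are tuning constants. The simulations there use $A_n=(\log n)^2$.

Suppose $A_n=o(n)$. At $\beta=0$ we have $|p_R-1/2|\le A_n\hat\beta^2/4\to0$ in probability, so the gain is $1/2$. We always have $p_R\ge\Lambda(-A_n\hat\beta^2)/2$. At $\beta=A_n^{-1/2}$, the ratio $\hat\beta/\beta$ tends to one in probability, so the weight stays away from zero. The maximal risk is therefore at least a constant multiple of $n/A_n$.

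Take $x_{t1}=1$, and let $x_{t2}\in(0,3)$ have the limiting moments of the uniform distribution, as in the simulations of [10]. Then $v_R=1$, $v_U=4$ and $\Delta=3$. With $\varepsilon_n=n^{-1/2}$ we obtain the following asymptotic comparison.

| Estimator | Risk at $\beta=0$ | Bootstrap error | Maximal risk |
|---|---|---|---|
| [10], with $A_n=(\log n)^2$ | $7/4$ | $o_p(1)$ | at least of order $n/(\log n)^2$ |
| Theorem 4.1(a), $w=1/2$ | $7/4$ | mean $O(n^{-1/2})$ | $\frac32\log n$ |
| Theorem 4.1(a), $w=1$ | $1$ | mean $O(n^{-1/2})$ | $6\log n$ |
| Theorem 4.1(b) | $1$ | $O_p(n^{-1/2})$ | $3\log n$ |
| Theorem 4.1(c) | $1$ | $O_p(n^{-1/2})$ | $6\log n/\log\log n$ |

Other tuning constants can reduce the risk in the first row. By Proposition 3.1, no choice with gain $1/2$ and expected error $O(n^{-1/2})$ can improve on the second row.

## 6. Discussion and conclusions

A gain in efficiency under a submodel is compatible with an accurate paired bootstrap, and Theorem 4.1 gives the exact first-order cost in maximal risk. That cost depends on how accuracy is measured. For the expected error, a simple selection rule is optimal in the whole class (2.1). For the error in probability, selection is optimal among model averages with the oracle property, but leaving the convex hull of the candidate estimators saves an unbounded factor. The estimator that achieves this saving is very irregular, and its advantage appears slowly. It serves to show that the bound is sharp, and we do not propose it for practice.

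The bootstrap statements hold at fixed parameter values. They do not give uniformly valid confidence intervals, and so they are consistent with [15]. The proofs use normal errors of known variance, a fixed dimension, and the equivariance built into (2.1).

One question remains open within this framework. When the error is measured in probability and only a gain $w$ is required, our results place the least maximal risk asymptotically between $2w^2\Delta L_n/\log L_n$ and $4\Delta L_n/\log L_n$. We have not determined the constant.

## References

[1] Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

[2] Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49** 1–24.

[3] Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

[4] Brown, L. D. (1982). A proof of the central limit theorem motivated by the Cramér–Rao inequality. In *Statistics and Probability: Essays in Honor of C. R. Rao* 141–148. North-Holland, Amsterdam.

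[5] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[6] Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

[7] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[8] Camponovo, L. (2015). On the validity of the pairs bootstrap for lasso estimators. *Biometrika* **102** 981–987.

[9] Chatterjee, A. and Lahiri, S. N. (2013). Rates of convergence of the adaptive LASSO estimators to the oracle distribution and higher order refinements by the bootstrap. *Ann. Statist.* **41** 1232–1259.

[10] Chatterjee, S. and Mukhopadhyay, N. D. (2008). Risk and resampling under model uncertainty. arXiv:0805.3244.

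[11] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

[12] Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22** 1–21.

[13] Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

[14] Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142** 201–211.

[15] Pötscher, B. M. (2006). The distribution of model averaging estimators and an impossibility result regarding its estimation. *IMS Lecture Notes Monogr. Ser.* **52** 113–129.

[16] Wu, X. and Zhou, X. (2016). On Hodges' superefficiency and merits of oracle property in model selection. arXiv:1608.03081.

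[17] Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92** 937–950.
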